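# A short proof of identifiability for the zero-inflated Poisson log-normal model with missing counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bricout et al. (2026) model incomplete tables of waterbird counts with a zero-inflated Poisson log-normal distribution whose latent covariance has low rank. Their main theoretical result is that the parameters remain identifiable when counts are missing. Its proof inverts a system of moment equations and then calls on a matrix completion theorem. We prove the result under the same assumptions without either step. Zero inflation is an atom at zero of the Poisson intensity, so the regression terms and the covariances between jointly observed years can be read off the law of that intensity. The other covariances follow because a linear relation between latent variables can be checked inside one observed block. The argument also identifies the rank, and it does not use normality.

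## 1 Introduction

**Context.** Surveys of rare species produce site-by-year tables with many zeros and many unvisited cells. Bricout et al. (2026) impute such tables with a zero-inflated Poisson log-normal model with low-rank covariance (ZI-PLN-PCA). This approach requires that the law of the visited cells determine the parameters. They prove that it does in two situations: when every pair of years is observed at a common site (their Proposition 2), and when the jointly observed pairs form blocks that overlap enough relative to the rank (their Proposition 3).

**Related works.** The existing proof has two parts. The first follows Batardière et al. (2024) and builds on the formulas of Aitchison and Ho (1989). It computes three moments and a covariance of the counts and solves the resulting nonlinear equations. The second applies Theorem 2 of Bishop and Yu (2014), whose reconstruction factorizes each observed block and aligns the factors by orthogonal transformations. Related uniqueness results have been obtained with generalized Schur complements (Wang, 2022) and with reproducing kernel Hilbert spaces (Waghmare and Panaretos, 2021).

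Both ideas used here have earlier sources. The fact that a Poisson mixture determines its mixing law goes back to Feller (1943) and Teicher (1961). Chaussard et al. (2024, Lemma 1) prove it with generating functions and apply it to log-normal models without zero inflation; see also Chaussard et al. (2026). The fact that a null vector of a known principal block is a null vector of every positive semidefinite completion underlies facial reduction (Krislock and Wolkowicz, 2010; Drusvyatskiy et al., 2014). In statistics it appears as exact linear prediction from overlaps (Delaigle et al., 2021; Waghmare and Panaretos, 2021).

**Our contribution.** We show that these two ideas give the whole result, and we prove both in the form needed. Moving the presence indicator into the Poisson intensity separates the parameters, so no moment of the counts is computed and no nonlinear system is solved. The low-rank case reduces to one equality of norms, with no eigendecomposition, alignment, generalized inverse or Schur complement. Beyond elementary probability and linear algebra, we use only the identity theorem for holomorphic functions of one variable and the Weierstrass approximation theorem.

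**Paper outline.** Section 2 presents the model and proves the two identifiability statements. Section 3 discusses what else the proofs give. Appendix A relates them to the method of moments.

## 2 Model and partial observations

### 2.1 Data and notations

**Partial observations.** Write $[p]=\{1,\dots,p\}$, and let $Y_{ij}$ be the count at site $i\in[n]$ in year $j\in[p]$. The visited cells form a set $\mathcal O\subseteq[n]\times[p]$, and the data are $Y^O=(Y_{ij})_{(i,j)\in\mathcal O}$. As in Bricout et al. (2026), the visits are independent of the counts given the covariates, so we treat $\mathcal O$ as fixed. The years observed at site $i$ and the pairs of years observed at a common site are
$$
\mathcal O_i=\{j:(i,j)\in\mathcal O\},\qquad
\mathcal Q=\bigcup_{i=1}^n\mathcal O_i\times\mathcal O_i .
$$

**Covariates.** Each cell has a known vector $x_{ij}\in\mathbb R^d$. The matrix $X^O$ has rows $x_{ij}^\top$ for $(i,j)\in\mathcal O$.

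### 2.2 The model as a Poisson mixture

**Model 1 (ZI-PLN-PCA).** The parameters are $\beta,\gamma\in\mathbb R^d$ and a $p\times q$ matrix $C$ with rows $C_1,\dots,C_p\in\mathbb R^q$.

- The presence indicators $U_{ij}$ are Bernoulli with means $\pi_{ij}$, where $\operatorname{logit}\pi_{ij}=x_{ij}^\top\gamma$.
- The latent vectors are $Z_i=CW_i$, with $W_i\sim\mathcal N(0,I_q)$. All the $U_{ij}$ and $W_i$ are independent.
- Given these variables, the $Y_{ij}$ are independent Poisson variables with intensities
$$
\Lambda_{ij}=U_{ij}\exp(x_{ij}^\top\beta+Z_{ij}).\tag{1}
$$

A Poisson variable with intensity zero equals zero, so this is exactly Model 1 of Bricout et al. (2026). The latent covariance is $\Sigma=CC^\top$, with entries $\sigma_{jk}=C_j^\top C_k$.

### 2.3 Identifiability from the observed counts

A quantity is *identifiable* if it takes its true value at every parameter $(\beta',\gamma',C')$ that gives $Y^O$ the same law as the true one. We allow $C'$ to have any number of columns.

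**Proposition 1 (Identifiability without a rank condition).** *The quantities $x_{ij}^\top\beta$ and $x_{ij}^\top\gamma$ for $(i,j)\in\mathcal O$, and $\sigma_{jk}$ for $(j,k)\in\mathcal Q$, are identifiable. In particular, $(\beta,\gamma,\Sigma)$ is identifiable if*

- **[A1]** $\mathcal Q=[p]^2$, *and*
- **[A2]** $X^O$ *has full column rank.*

The second sentence is Proposition 2 of Bricout et al. (2026).

*Proof.* Fix a site $i$ and let $\Lambda=(\Lambda_{ij})_{j\in\mathcal O_i}$. We first identify the law of $\Lambda$. Let $t=(t_j)_{j\in\mathcal O_i}$ be a vector of nonnegative integers. For $u>0$ small enough that all $ut_j<1$, the Poisson generating function gives
$$
\mathbb E\Big[\prod_{j\in\mathcal O_i}(1-ut_j)^{Y_{ij}}\Big]=\mathbb E\big[e^{-u\,t^\top\Lambda}\big].
$$
Since $t^\top\Lambda\ge0$, the right side is holomorphic on $\operatorname{Re}u>0$. By the identity theorem, the law of $Y^O$ determines its value at $u=1$. As $t$ varies, these values are the mixed moments of $(e^{-\Lambda_{ij}})_{j\in\mathcal O_i}$. This vector lies in the unit cube, where polynomials are uniformly dense in the continuous functions. Its law, and hence that of $\Lambda$, is therefore identifiable.

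We now read off the parameters from (1). First, $\mathbb P(\Lambda_{ij}>0)=\pi_{ij}$, whose logit is $x_{ij}^\top\gamma$. Next, all coordinates of $\Lambda$ are positive exactly when $U_{ij}=1$ for all $j\in\mathcal O_i$. This event has positive probability and is independent of $Z_i$. Conditionally on it, the variables $\log\Lambda_{ij}$, $j\in\mathcal O_i$, thus have means $x_{ij}^\top\beta$ and covariances $\sigma_{jk}$.

Letting $i$ vary proves the first claim. Under [A2], $X^O\beta$ and $X^O\gamma$ determine $\beta$ and $\gamma$. Under [A1], every entry of $\Sigma$ has been identified. ∎

When some pairs of years are never observed together, low rank can supply the missing entries.

**Proposition 2 (Identifiability with a low-rank covariance).** *Suppose that*

- **[A3]** *every year is observed at some site, and*
- **[A4]** $\mathcal Q=\bigcup_{\ell=1}^r\mathcal J_\ell\times\mathcal J_\ell$, *where, for $2\le\ell\le r$,*
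$$
\operatorname{rank}\,(\sigma_{jk})_{j,k\in\varsigma_\ell}\ge q,
\qquad
\varsigma_\ell=\mathcal J_\ell\cap(\mathcal J_1\cup\dots\cup\mathcal J_{\ell-1}).
$$

*Then $\Sigma$ is the only positive semidefinite matrix with the entries $(\sigma_{jk})_{(j,k)\in\mathcal Q}$, and it can be computed from them. If [A2] also holds, then $(\beta,\gamma,\Sigma)$ is identifiable.*

This contains Proposition 3 of Bricout et al. (2026). The rank condition starts at $\ell=2$ because the first block has no predecessor. The blocks need not be intervals, and no single site needs to be observed throughout a block.

*Proof.* Let $\Sigma'=C'C'^\top$ be a positive semidefinite matrix, of any rank, that agrees with $\Sigma$ on $\mathcal Q$. Put $\mathcal K_\ell=\mathcal J_1\cup\dots\cup\mathcal J_\ell$. We show by induction that the two matrices agree on $\mathcal K_\ell\times\mathcal K_\ell$. This holds for $\ell=1$. For $\ell\ge2$, by symmetry it remains to treat the entries with $j\in\mathcal J_\ell$ and $k\in\mathcal K_{\ell-1}$.

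By [A4], the Gram matrix of $(C_s)_{s\in\varsigma_\ell}$ has rank at least $q$, so these vectors span $\mathbb R^q$. Write $C_j=\sum_{s\in\varsigma_\ell}a_sC_s$. Then
$$
\Big\|C'_j-\sum_{s\in\varsigma_\ell}a_sC'_s\Big\|^2=\Big\|C_j-\sum_{s\in\varsigma_\ell}a_sC_s\Big\|^2=0,
$$
because expanding the squares involves only entries indexed by $\mathcal J_\ell\times\mathcal J_\ell\subseteq\mathcal Q$. The rows of $C'$ therefore satisfy the same relation as those of $C$. Taking inner products with row $k$ gives
$$
\sigma'_{jk}=\sum_{s\in\varsigma_\ell}a_s\sigma'_{sk}=\sum_{s\in\varsigma_\ell}a_s\sigma_{sk}=\sigma_{jk},\tag{2}
$$
where the middle equality is the induction hypothesis. By [A3], $\mathcal Q$ contains the diagonal, so $\mathcal K_r=[p]$ and $\Sigma'=\Sigma$.

Equation (2) also computes the missing entries, block after block. For $a$, take any solution of the linear system $\sum_{s\in\varsigma_\ell}a_s\sigma_{sh}=\sigma_{jh}$, $h\in\varsigma_\ell$, whose coefficients are known. This system says that $C_j-\sum_s a_sC_s$ is orthogonal to a spanning family, that is, zero.

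The last claim follows because Proposition 1 identifies $X^O\beta$, $X^O\gamma$ and the entries of $\Sigma$ on $\mathcal Q$. ∎

**Illustration.** Take $q=2$ and $C_j=(\cos j\omega,\sin j\omega)^\top$ with $\sin\omega\neq0$. Suppose that two years are observed together exactly when they are at most two apart. The blocks $\mathcal J_\ell=\{\ell,\ell+1,\ell+2\}$ satisfy [A4], and (2) becomes
$$
\sigma_{jk}=2\sigma_{12}\,\sigma_{j-1,k}-\sigma_{j-2,k}.
$$
This recursion fills the matrix from its five central diagonals.

## 3 Discussion

The competing matrix $\Sigma'$ in Proposition 2 has arbitrary rank. Under [A3] and [A4], the data therefore identify $q=\operatorname{rank}\Sigma$, which need not be known in advance.

The proofs use only that $W_i$ is centered with identity covariance. Both propositions thus hold for any latent law with these properties, even an unknown one. For a standardized multivariate Student law with more than two degrees of freedom, $\mathbb E[Y_{ij}]$ is infinite whenever $C_j\ne0$, so the moment proof does not apply.

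The indicators $U_{ij}$ of a site may also depend on one another. It is enough that they keep their means $\pi_{ij}$, are jointly independent of $W_i$, and all equal one on $\mathcal O_i$ with positive probability.

## Appendix A. Link with the method of moments

This appendix is not used above. The proofs of Batardière et al. (2024) and Bricout et al. (2026) also show that, in the Gaussian case, moments of order at most three suffice. Representation (1) gives this in a few lines. For every integer $m\ge1$,
$$
\log\mathbb E\big[Y_{ij}(Y_{ij}-1)\cdots(Y_{ij}-m+1)\big]
=\log\mathbb E[\Lambda_{ij}^m]
=\log\pi_{ij}+m\,x_{ij}^\top\beta+\tfrac12m^2\sigma_{jj}.
$$
The values at $m=1,2,3$ determine the three coefficients of this polynomial. For $j\ne k$,
$$
\mathbb E[Y_{ij}Y_{ik}]=\mathbb E[\Lambda_{ij}\Lambda_{ik}]=\mathbb E[Y_{ij}]\,\mathbb E[Y_{ik}]\,e^{\sigma_{jk}},
$$
which determines $\sigma_{jk}$ whenever $j,k\in\mathcal O_i$.
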